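\documentclass[aps,reprint,pre]{revtex4-1}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\one}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sech}{\operatorname{sech}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Dale's law and the number of equilibria\\ in the `simple' phase of random neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Below a critical relaxation time $\tau_c$, a random neural network is usually pictured as having one equilibrium. If the network obeys Dale's law and is balanced only on average, its connectivity matrix has spectral outliers, and Ipsen and Peterson predicted a small but realisation-dependent number of equilibria instead. We prove this prediction and find the limit law. For independent bounded or Gaussian weights and a smooth odd sigmoid $S$ that is steepest at the origin, the number of equilibria at fixed $\tau/\tau_c<1$ converges in distribution, as the population $n$ grows, to the number of fixed points of an explicit Gaussian process on the line. If also $S'''(0)<0$, this limit behaves universally as $\epsilon=1-\tau/\tau_c\to0$. It has mean $\pi^{-1}\log(1/\epsilon)+O(1)$, it is asymptotically normal, and it equals one with probability $\epsilon^{3/16+o(1)}$. These are the statistics of the real zeros of Kac's random series. We also show that an imbalance between excitation and inhibition already acts on the scale $n^{-1/2}$.
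\end{abstract}

\maketitle

\section{Introduction}

Two brains with the same anatomical statistics need not behave alike, and a theory of brain state transitions should say how much of this individuality survives in a large network. In the standard rate model with i.i.d.\ centred weights~\cite{SCS}, the phase diagram does not depend on the realisation. A `simple' phase gives way at a critical relaxation time $\tau_c$ to a `complex' phase, which Wainrib and Touboul~\cite{WT} associated with exponentially many equilibria. The growth rate of their mean number was computed by Stubenrauch et al.~\cite{Stubenrauch}. Touboul~\cite{Touboul} recently proved this formula for Gaussian weights, and showed that equilibria away from the origin are exponentially unlikely below $\tau_c$.

Real neurons are either excitatory or inhibitory (Dale's law), so the columns of the connectivity matrix have non-zero means. Rajan and Abbott~\cite{RA} observed that these means scatter eigenvalues outside the spectral disk even when they cancel on average. They removed the outliers by a zero-sum constraint on each row. Without such tuning the outliers stay random in the limit: for equal variances and randomly assigned types, Tao~\cite{Tao} identified them with the zeros of a Gaussian series. Realisation-dependent dynamics in networks of this kind has been studied by Landau and Sompolinsky~\cite{LS} and by Hayakawa and Fukai~\cite{HF}.

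Ipsen and Peterson~\cite{IP} asked what the outliers do to the number of equilibria. They expected this number to remain subexponential up to the same $\tau_c$, to depend strongly on the realisation, and to grow on average as $\tau_c$ is approached. They also pointed out that their approximation of the Kac--Rice formula cannot settle the matter quantitatively. Neither can the estimates of~\cite{Stubenrauch,Touboul}, which concern centred weights and the exponential scale.

Here we answer the question at every fixed $\tau/\tau_c<1$, for smooth odd sigmoids that are steepest at the origin. The weights may be Gaussian or bounded, so networks with exact sign constraints are included. The number of equilibria converges in law to the number of solutions of one scalar equation. Such a reduction is familiar from the mean-field theory of low-rank perturbations~\cite{MO,Schuessler}, where the scalar equation is deterministic. Under Dale's law it contains a Gaussian process, which is the static counterpart of the random population input in the non-rigorous theory of~\cite{HF}. When $S'''(0)<0$, we show that this process turns into Kac's random series~\cite{Kac} near $\tau_c$. This gives exact critical laws on the `simple' side of the transition.

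Section~\ref{sec:dale} sets up the model and states the two theorems. In Section~\ref{sec:input} we show that an equilibrium is determined by the input common to all neurons. In Section~\ref{sec:count} we prove a central limit theorem for this input and deduce the limit law. Section~\ref{sec:kac} treats the approach to the transition, and Section~\ref{sec:discuss} discusses what remains open.

\section{Dale's law without the zero-sum constraint}
\label{sec:dale}

Let $N_\text{eq}$ be the number of equilibria, stable or not, of
\begin{equation}\label{model}
\frac{dx_i}{dt}=-\frac{x_i}\tau+\sum_{j=1}^nJ_{ij}S(x_j),\qquad i=1,\ldots,n.
\end{equation}
We make two assumptions throughout.

(S) The sigmoid $S$ is odd and smooth, with bounded derivatives of all orders, $0<S'\le S'(0)=1$ and $S(\pm\infty)=\pm1$. An example is $S=\tanh$.

(J) The weights are $J_{ij}=\mu_j+\sigma_jA_{ij}$. The pair $(\mu_j,\sigma_j)$ equals $(\mu_E,\sigma_E)$ for the first $nf$ neurons and $(\mu_I,\sigma_I)$ for the others, where $nf$ is an integer. The $A_{ij}$ are independent, with zero mean and unit variance. Their law depends only on the type of $j$, and the two laws are both bounded or both Gaussian. The numbers $f\in(0,1)$, $\sigma_E,\sigma_I>0$ and $\mu_E-\mu_I>0$ are fixed. The imbalance $\beta=f\mu_E+(1-f)\mu_I$ is bounded and may depend on $n$.

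As in~\cite{IP}, put $\sigma_\text{eff}^2=f\sigma_E^2+(1-f)\sigma_I^2$ and $\tau_c=1/(\sigma_\text{eff}\sqrt n)$. We keep $g=\tau/\tau_c\in(0,1)$ fixed as $n\to\infty$, and define
\begin{equation}
\kappa=\sqrt{f(1-f)}\,\frac{\mu_E-\mu_I}{\sigma_\text{eff}},\qquad
\lambda_n=\frac{\sqrt n\,\beta}{\sigma_\text{eff}}.
\end{equation}
For example, let each synapse be present with probability $p\in(0,1)$, with a fixed positive or negative weight according to the type of the sender. If this network is balanced, then $\lambda_n=0$ and $\kappa^2=p/(1-p)$.

With $u=(1,\ldots,1)^T$ we can write
\begin{equation}
\tau J=B+\frac{uv^T}{\sqrt n}+g\lambda_n\frac{uu^T}n,\qquad B_{ij}=\sqrt{\frac{b_j}n}A_{ij},
\end{equation}
where $b_j=g^2\sigma_j^2/\sigma_\text{eff}^2$ and $v_j=g(\mu_j-\beta)/\sigma_\text{eff}$. Note that $n^{-1}\sum_jb_j=g^2$ and $\sum_jv_j=0$. Functions and products of vectors are taken entrywise. Then $x$ is an equilibrium precisely when, for some `common input' $m\in\mathbb R$,
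\begin{equation}\label{split}
\begin{gathered}
x=mu+BS(x),\\
m=\frac{v\cdot S(x)}{\sqrt n}+g\lambda_n\frac{u\cdot S(x)}n .
\end{gathered}
\end{equation}

Mean-field theory suggests that a coordinate of the solution to the first equation looks like $m+\xi(m)$, where $\xi$ is a centred Gaussian process whose covariance satisfies
\begin{equation}\label{Q}
Q(m_1,m_2)=g^2\E\{S(m_1+\xi(m_1))S(m_2+\xi(m_2))\}.
\end{equation}
On any finite set of points, \eqref{Q} reads $Q=\Psi(Q)$ for a continuous map $\Psi$ on positive semidefinite matrices. Let $d(Q,Q')$ be the least $L^2$ distance between random vectors with second moment matrices $Q$ and $Q'$. It is attained by centred Gaussian vectors, and $S$ is $1$-Lipschitz, so
\begin{equation}\label{contract}
d(\Psi(Q),\Psi(Q'))\le g\,d(Q,Q').
\end{equation}
Hence \eqref{Q} has at most one solution.

The solution is explicit. Let $Z$ be standard normal, and let $r=r(m)\geq0$ be the fixed point of the contraction
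\begin{equation}\label{r}
r\mapsto g\,\E\{S(m+rZ)^2\}^{1/2}.
\end{equation}
Then $g|S(m)|/\sqrt2\le r\le\min(1,g|m|/\sqrt{1-g^2})$, and $r$ is smooth for $m\neq0$. For such $m$, expand in orthonormal Hermite polynomials,
\begin{equation}\label{hermite}
\frac gr\,S(m+rZ)=\sum_{k\ge0}a_k(m)h_k(Z).
\end{equation}
The coefficients satisfy
\begin{equation}
\sum_ka_k^2=1,\quad \chi:=\sum_kka_k^2=g^2\E\{S'(m+rZ)^2\}<1.
\end{equation}
For a finite rooted plane tree $\T$, let $a_\T$ be the product over its vertices of $a_k$, where $k$ is the number of children of the vertex. Then $a_\T^2$ is the law of a subcritical Galton--Watson tree, so $\sum_\T a_\T^2=1$. Decomposing at the root shows that $\rho=\sum_\T a_\T(m_1)a_\T(m_2)$ obeys
\begin{equation}\label{rho}
\rho=\sum_ka_k(m_1)a_k(m_2)\rho^k.
\end{equation}
By Mehler's formula, $\xi=r\sum_\T\gamma_\T a_\T$ therefore solves \eqref{Q}, where the $\gamma_\T$ are independent standard normals and $\xi(0)=0$. Writing $\bullet$ for the tree with one vertex, we define $G(0)=0$ and
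\begin{equation}\label{G}
\begin{gathered}
G(m)=\kappa\,r(m)\sum_{\T\ne\bullet}\gamma_\T a_\T(m),\\
M(m)=\E\{S(m+r(m)Z)\}.
\end{gathered}
\end{equation}
The process $G$ is odd, and its covariance is $\kappa^2[Q(m_1,m_2)-g^2M(m_1)M(m_2)]$. Proposition~\ref{prop:clt} will show that it has smooth paths.

\begin{theorem}\label{thm:law}
Assume (S) and (J), and fix $g\in(0,1)$.

(a) If $\lambda_n\to\lambda\in\mathbb R$, in particular if the network is balanced, then $N_\text{eq}$ converges in distribution to
\begin{equation}
N_\infty=\#\{m\in\mathbb R:\ m=G(m)+g\lambda M(m)\}.
\end{equation}
The limit is almost surely finite and odd, and $\Prob\{N_\infty>k\}>0$ for every $k$.

(b) If $\lambda_n\to-\infty$, then $\Prob\{N_\text{eq}=1\}\to1$. If $\lambda_n\to+\infty$, then $\Prob\{N_\text{eq}\ge3\}\to1$.
\end{theorem}

\begin{theorem}\label{thm:kac}
Assume (S) and $S'''(0)<0$, and fix $\kappa>0$ and $\lambda\in\mathbb R$. As $\epsilon=1-g\downarrow0$,
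\begin{gather}
\E\{N_\infty\}=\frac1\pi\log\frac1\epsilon+O(1),\label{mean}\\
\frac{N_\infty-\frac1\pi\log\frac1\epsilon}{\sqrt{\frac4\pi(1-\frac2\pi)\log\frac1\epsilon}}\to Z\quad\text{in distribution},\label{normal}\\
\Prob\{N_\infty=1\}=\epsilon^{3/16+o(1)}.\label{persist}
\end{gather}
\end{theorem}

In the proofs, $|x|$ is the Euclidean norm. We also use the equivalent norms $\|x\|=|x|/\sqrt n$ and $\|x\|_b=(n^{-1}\sum_jb_jx_j^2)^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. An error is $o(1)$ w.o.p.\ if it is below any fixed positive number w.o.p. The norm $\|B\|$ has bounded moments, and $\Prob\{\|B\|>C_0\}\le e^{-cn}$ for some $C_0$. For this fact and the standard concentration inequalities we refer to~\cite{Vershynin,Tropp}, and for Gaussian processes to~\cite{AW}.

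\section{The network at fixed common input}
\label{sec:input}

To count all equilibria, we must know that the first equation in~\eqref{split} has no unexpected solutions. A contraction argument would need $\|B\|<1$, which for equal variances means $g<1/2$. The next result covers every $g<1$.

\begin{proposition}\label{prop:unique}
There are $\delta,K>0$ such that the following holds w.o.p. For all $|m|\le n$ and $\|h\|\le\delta$, the equation
\begin{equation}\label{clamped}
x=mu+h+BS(x)
\end{equation}
has exactly one solution $x(m,h)$. It is $K$-Lipschitz in $h$, and $\|(\one-B\diag S'(x))^{-1}\|\le K$.
\end{proposition}

We build an approximate solution by iteration, condition on what the iteration has revealed, and use the remaining randomness to exclude other solutions. For Gaussian matrices this kind of conditioning goes back to Bolthausen~\cite{Bolthausen}, and Celentano~\cite{Celentano} combined it with a comparison inequality. Since our weights need not be Gaussian, we use exchangeability in place of rotational invariance. We begin with a lemma on random matrices.

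\begin{lemma}\label{lem:rmt}
Fix $K_0<\infty$ and $\vartheta\in(0,1)$. The following hold uniformly over deterministic real matrices $U$ with $\|U\|\le K_0$ and $n^{-1}\sum_{jk}b_jU_{jk}^2\le\vartheta$.

(a) W.o.p., $\|(BU)^k\|\le C\vartheta^{k/4}$ for all $k\geq0$.

(b) For $k\ge0$ and $\omega>0$ there is $c>0$ such that, for large $n$ and all deterministic unit vectors $y,y'$,
\[
\Prob\{|y^T(BU)^kBy'|>\omega\}\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
(a) We use the following case of the spectrum theorems of~\cite{BBvH} (Gaussian entries) and~\cite[Sec.~2.3]{BvH} (bounded entries), applied to the self-adjoint dilation. Let $Y=\one+\sum A_{ij}W_{ij}$ with deterministic $n\times n$ matrices $W_{ij}$ of norm $O(n^{-1/2})$. Suppose that $\sum W_{ij}W_{ij}^*$ and $\sum W_{ij}^*W_{ij}$ have bounded norm, and that the covariance matrix of the entries of $Y$ has norm $O(1/n)$. Let $s_{ij}$ be free standard semicircular elements. If $1+\sum W_{ij}\otimes s_{ij}$ has an inverse of norm at most $C$, then $\|Y^{-1}\|\le2C$ w.o.p.

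The size conditions hold for $Y=\one-zBU$ with bounded $z\in\mathbb C$. Its free model is $1-zX$, where $X=\sum W_{ij}\otimes s_{ij}$ and now $W_{ij}=\sqrt{b_j/n}\,e_ie_j^TU$. On Fock space, $s_{ij}=\ell_{ij}+\ell_{ij}^*$ with $\ell_{ij}^*\ell_{kl}=\delta_{ik}\delta_{jl}$. Split $X=X_++X_-$ accordingly, and put $\Gamma=U^T\diag(b)U$, so that $n^{-1}\tr\Gamma\le\vartheta$. For any matrix $V$,
\[
\sum W_{ij}^TVW_{ij}=\frac{\tr V}n\Gamma,\quad
\sum W_{ij}VW_{ij}^T=\frac{\tr(\Gamma V)}n\one .
\]
Iterating these identities gives $\|X_\pm^k\|^2\le C\vartheta^k$. Moreover $X_-X_+=\sum W_{ij}^2\otimes1=n^{-1}\Gamma\otimes1$, so
\[
1-zX=(1-zX_-)(1-zX_+)+O(1/n).
\]
Thus $1-zX$ has a bounded inverse on the disk $|z|\le\vartheta^{-1/4}$. Using a finite net of values of $z$, the same holds w.o.p.\ for $\one-zBU$. Cauchy's estimate proves (a).

(b) Put $F=y^T(BU)^kBy'$. In the spirit of~\cite{MSz}, we reduce to convex functions. Let $H$ be the symmetric block tridiagonal matrix with zero diagonal and the $k+1$ superdiagonal blocks $BU,\ldots,BU,B$. Then $(BU)^kB$ is the corner block of $H^{k+1}$. On the convex set $\|B\|\le C_0$ we have $\|H\|\le C_1$, say. For $t>C_1$ and fixed $w$, the function $B\mapsto w^T(t-H)^{-1}w$ is convex and Lipschitz on this set, and so has a convex Lipschitz extension. By Talagrand's inequality or Gaussian concentration, it concentrates with exponentially small failure probability. Linear combinations of the functions $(t-x)^{-1}$ are dense in $C[-C_1,C_1]$. By polarisation, $F$ is therefore within $\omega/3$ of a constant with probability $1-e^{-cn}$.

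Since $F$ has bounded moments, it remains to show that $\E F\to0$. Write $F=\sum_{ij}y_iB_{ij}w_j$ with $w=(UB)^ky'$. The mean of the $(i,j)$ term is unchanged if we subtract from $w_j$ its value at $B_{ij}=0$. The difference is a sum of boundedly many terms, each at most
\[
C(1+\|B\|)^k|B_{ij}|\,|(V_1)_{ji}|\,|(V_2y')_j|,
\]
where $V_1,V_2$ are words in $U$ and $B$ that do not depend on $i,j$. Summing over $j$ by Cauchy--Schwarz and using $\sum_i|y_i|\le\sqrt n$, we get $|\E F|\le C\sqrt n\,\E\{(1+\|B\|)^{2k}\max B_{ij}^2\}\to0$.
\end{proof}

We turn to Proposition~\ref{prop:unique}. Fix $m$ and a small $\eta>0$. In the rest of this section the constants $C$ do not depend on $\eta$, and all estimates are uniform in $m$.

\paragraph*{Revealing the matrix gradually.}
Fix an integer $L$. Let $\mathcal P_0$ be the partition of the neurons by type, and let $c^0=0$. Given $\mathcal P_k$ and $c^k$, put $x^{k+1}=mu+Bc^k$. Sort each cell of $\mathcal P_k$ by the values of $x^{k+1}$, breaking ties by index, and cut it into $L$ consecutive pieces whose sizes differ by at most one. This defines $\mathcal P_{k+1}$. Let $\Pi_k$ average over the cells of $\mathcal P_k$, and put $c^{k+1}=\Pi_{k+1}S(x^{k+1})$. The projections $\Pi_k$ are orthogonal for both $\|\cdot\|$ and $\|\cdot\|_b$. The oscillations of $S(x^{k+1})$ on the pieces of a cell sum to at most $2$, so
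\begin{equation}\label{round}
\|c^{k+1}-S(x^{k+1})\|\le3/\sqrt L .
\end{equation}

Let $\mathcal F_{-1}$ be trivial. Let $\mathcal F_k$ be generated by $\mathcal F_{k-1}$ and the \emph{multisets} $\{B_{ij}:j\in\mathcal C\}$, for all rows $i$ and cells $\mathcal C\in\mathcal P_k$. Then $B\Pi_k$, $x^{k+1}$, $\mathcal P_{k+1}$ and $c^{k+1}$ are $\mathcal F_k$-measurable. By induction, given $\mathcal F_k$ the multisets are arranged in their cells in independent, uniformly random orders.

\begin{lemma}\label{lem:reveal}
Fix $k$ and $L$.

(a) On an enlarged probability space there is a copy $B^{(k)}$ of $B$, independent of $\mathcal F_k$, with $\|(B-B^{(k)})(\one-\Pi_k)\|=o(1)$ w.o.p.

(b) W.o.p., uniformly over $c=\Pi_kc$ with $\|c\|\le1$, the empirical law of the entries of $Bc$ within each type is $o(1)$-close to $\mathcal N(0,\|c\|_b^2)$ in quadratic Wasserstein distance.
\end{lemma}

\begin{proof}
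(a) Take an independent copy of $B$. In each row and cell, rearrange its entries into the same relative order as those of $B$, breaking ties at random. Call the result $B^{(k)}$. The orders are uniform given $\mathcal F_k$, so $B^{(k)}$ has the law of $B$ and is independent of $\mathcal F_k$.

Each multiset of $B$ arises from an i.i.d.\ sample by $k$ successive samplings without replacement, all of size proportional to $n$. By Hoeffding's inequality, its empirical distribution function is w.o.p.\ within $n^{-1/3}$ of the true one. The same holds for $B^{(k)}$, and w.o.p.\ all entries are at most $n^{-1/2}\log n$ in modulus. Since the entries are matched in order, every row of $B-B^{(k)}$ then has squared length at most $n^{-1/4}$.

Condition on $\mathcal F_k$ and on the multisets of $B^{(k)}$. The rows of $(B-B^{(k)})(\one-\Pi_k)$ are now independent. Within each row, the blocks belonging to different cells are independent, centred and uniformly permuted. The second moment matrix of a row therefore has norm $O(n^{-5/4})$. The matrix Chernoff bound shows that the squared operator norm is at most $n^{-1/4}\log^2n$ w.o.p.

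(b) Use induction on $k$, with $\Pi_{-1}=0$ and $B^{(-1)}=B$. By a finite net, it suffices to treat a vector $c$ with prescribed bounded values on the cells. Such a vector is $\mathcal F_{k-1}$-measurable. By (a), up to an error $o(1)$ in $\|\cdot\|$,
\[
Bc=B\Pi_{k-1}c+B^{(k-1)}(c-\Pi_{k-1}c).
\]
Given $\mathcal F_{k-1}$, the first term is fixed and is covered by the induction hypothesis. The second has i.i.d., uniformly sub-Gaussian entries, which are asymptotically $\mathcal N(0,\|c-\Pi_{k-1}c\|_b^2)$ by the central limit theorem. Empirical averages of bounded test functions and of squares concentrate exponentially, and the two variances add up to $\|c\|_b^2$.
\end{proof}

Let $P_\Lambda$ be the projection onto the coordinates in a set $\Lambda$. Part (b) implies that w.o.p., for all $c=\Pi_kc$ and $|\Lambda|\le\alpha n$,
\begin{equation}\label{iso}
\begin{gathered}
\|Bc\|_b=(g+o(1))\|c\|_b,\\
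\|P_\Lambda B\Pi_k\|\le C\alpha^{1/4}+o(1).
\end{gathered}
\end{equation}
Together with \eqref{round}, the first relation gives
\[
\|x^{k+1}-x^k\|_b\le(g+o(1))\|x^k-x^{k-1}\|_b+C/\sqrt L .
\]
We may thus fix $L$ and $k$ so large that $c^*=c^k$ and $x^*=mu+Bc^*$ satisfy $\|S(x^*)-c^*\|\le\eta$ w.o.p. Write $\Pi=\Pi_k$, $\Pi^\perp=\one-\Pi$ and $B'=B^{(k)}$. Then w.o.p.
\begin{equation}\label{tildeB}
\|B-\tilde B\|=o(1),\qquad \tilde B=B\Pi+B'\Pi^\perp .
\end{equation}
From now on we condition on an outcome of $\mathcal F_k$ for which \eqref{iso} and the bound on $S(x^*)-c^*$ hold.

\paragraph*{All solutions are close to $x^*$.}
For $s\in[-1,1]^n$ put $y(s)=mu+B\Pi s$. Let $\mathcal B$ be the set of such $s$ with $\|s-c^*\|_b\ge C_2\eta$, where $C_2$ is chosen below, and let
\[
\Phi=\min_{s\in\mathcal B}\|s-S(y(s)+B'\Pi^\perp s)\|^2 .
\]
We claim that $\Phi\ge4\eta^2$ w.o.p.

First replace $B'$ by a Gaussian matrix with the same variances. We use Gordon's inequality~\cite{Gordon,TOH} in the following form. Let $A$ be a standard Gaussian matrix, and let $\mathsf g,\mathsf h$ be independent standard Gaussian vectors. For a compact set of pairs $(w,z)$, the probability that some pair has $Aw=z$ is at most twice the probability that some pair has $|z-|w|\mathsf g|\le w\cdot\mathsf h$.

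Apply this with $w=\sqrt{b/n}\,\Pi^\perp s$, over all $s\in\mathcal B$ and $\|z\|\le C_0$ with $\|s-S(y(s)+z)\|\le3\eta$. Put $\varsigma=\|\Pi^\perp s\|_b$ and $e=z-\varsigma\mathsf g$. The comparison event requires a pair with
\begin{equation}\label{gordon}
\|e\|\le\frac1n\sum_j\sqrt{b_j}\,\mathsf h_j(\Pi^\perp s)_j .
\end{equation}
The vector $\Pi^\perp s$ lies within $\|e\|+3\eta$ of $S(y(s)+\varsigma\mathsf g)-\Pi s$. The latter vectors are independent of $\mathsf h$, and they form a Lipschitz family in the boundedly many parameters $(\Pi s,\varsigma)$. So they contribute $o(1)$ to \eqref{gordon}, uniformly and in probability. As $\|\mathsf h\|_b\to g$, we obtain
\[
\|e\|\le g(\|e\|+3\eta)+o(1),
\]
and hence $\|e\|\le C\eta$. In the same way, by \eqref{iso},
\begin{align*}
\|y(s)+\varsigma\mathsf g-x^*\|_b^2&=\|B(\Pi s-c^*)\|_b^2+g^2\varsigma^2+o(1)\\
&=g^2\|s-c^*\|_b^2+o(1).
\end{align*}
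Since $S$ is $1$-Lipschitz, it follows that $\|s-c^*\|_b\le g\|s-c^*\|_b+C\eta$. For large $C_2$ this contradicts $s\in\mathcal B$. Thus $\Prob\{\Phi\le9\eta^2\}\to0$, and $\E\Phi\ge9\eta^2-o(1)$ in the Gaussian case.

The bound on $\E\Phi$ transfers to bounded weights by Lindeberg's method~\cite{Chatterjee}. Replace $\mathcal B$ by an $\omega$-net with at most $e^{C(\omega)n}$ points, and replace the minimum by $-(pn)^{-1}\log\sum_se^{-pn(\cdots)}$. For either law of $B'$, this changes $\E\Phi$ by at most $C\omega+C(\omega)/p$. The entries of $\Pi^\perp s$ are bounded by $2$, so the third derivative of the smoothed minimum in one standardised entry of $B'$ is $O(n^{-5/2})$. Exchanging the $n^2$ entries one at a time thus costs $O(n^{-1/2})$. Let $n\to\infty$, then $p\to\infty$, then $\omega\to0$. Finally, changing one row of $B'$ changes $\Phi$ by at most $4/n$, so McDiarmid's inequality proves the claim.

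If $x$ solves \eqref{clamped} with $\|h\|\le\eta$, then $s=S(x)$ has $\|s-S(mu+Bs)\|\le\eta$. By the claim and \eqref{tildeB}, $s\notin\mathcal B$. Hence w.o.p.\ all such solutions satisfy
\begin{equation}\label{close}
\|x-x^*\|\le C\eta .
\end{equation}

\paragraph*{Nearby solutions coincide.}
Let $D=\diag S'(x^*)$. By \eqref{iso}, $B\Pi D$ is a strict contraction for $\|\cdot\|_b$, so $R_0=(\one-B\Pi D)^{-1}$ has norm at most $C$. The matrix $U=\Pi^\perp DR_0$ has norm at most $C$ and differs from $D$ by a matrix of bounded rank. Lemma~\ref{lem:rmt} therefore applies to $B'$ and $U$ with $\vartheta=(1+g^2)/2$. Since $\one-\tilde BD=(\one-B'U)R_0^{-1}$, the inverse $R=(\one-\tilde BD)^{-1}$ has norm at most $C$ w.o.p., and
\[
R\tilde B=R_0B\Pi+R_0\sum_{l\ge0}(B'U)^lB'\,(UB\Pi+\Pi^\perp).
\]

We claim that for some $\alpha>0$, independent of $\eta$, w.o.p.
\begin{equation}\label{sparse}
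\|P_\Lambda R\tilde BP_\Lambda\|\le\tfrac12\quad\text{for all }|\Lambda|\le\alpha n .
\end{equation}
The first term equals $B\Pi(\one+DR_0B\Pi)$, and is controlled by \eqref{iso}. In the second, truncate the series by Lemma~\ref{lem:rmt}(a). Then apply Lemma~\ref{lem:rmt}(b) to each remaining summand, with a union bound over $\Lambda$ and over pairs from a $\frac14$-net of unit vectors supported on $\Lambda$. There are at most $e^{C\alpha\log(1/\alpha)n}$ choices, so \eqref{sparse} holds for small $\alpha$.

Let $\Delta$ be diagonal, supported on such a set $\Lambda$, with $\|\Delta\|\le1$. By \eqref{sparse} and a Neumann series,
\[
\one-\tilde B(D+\Delta)=R^{-1}(\one-R\tilde B\Delta)
\]
has an inverse of norm at most $C$. Now let $D'$ be diagonal with entries in $[0,1]$ and $n^{-1}\tr(D'-D)^2\le\omega^2\alpha$. It differs from $D$ by more than $\omega$ in at most $\alpha n$ places. For a small constant $\omega$, independent of $\eta$, we conclude that $\|(\one-BD')^{-1}\|\le K$ for all such $D'$.

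Suppose that $x,x'$ solve \eqref{clamped} with inputs $h,h'$ of norm at most $\eta$. Then $(\one-BD')(x-x')=h-h'$, where
\[
D'=\diag\int_0^1S'(x'+t(x-x'))\,dt.
\]
By \eqref{close}, this $D'$ is of the above kind once $\eta$ is small. Uniqueness, the Lipschitz bound and the bound on the inverse follow, and existence follows from Brouwer's theorem. A small change of $m$ can be absorbed into $h$. A union bound over a grid of mesh $\eta/2$ in $[-n,n]$ thus proves Proposition~\ref{prop:unique} with $\delta=\eta/2$.\qed

\section{Counting equilibria as zeros of a Gaussian process}
\label{sec:count}

Suppose that the conclusion of Proposition~\ref{prop:unique} holds and $\|B\|\le C_0$. Then $x(m,h)$ is smooth, and each of its derivatives is bounded by a power of $n$. Off this event we set $x$, and the resolvents used below, to zero. Events of superpolynomially small probability can then be ignored in all expectations. Define
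\begin{equation}
\begin{gathered}
G_n(m)=n^{-1/2}\,v\cdot S(x(m,0)),\\
M_n(m)=n^{-1}u\cdot S(x(m,0)).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:clt}
For every $k\ge0$, the second moments of $\partial_m^kG_n$ and $\partial_m^kM_n$ are bounded uniformly in $n$ and $|m|\le n$. Moreover, $(G_n,M_n)\to(G,M)$ in distribution in $C^k$ on every compact interval.
\end{proposition}

The proof is a cavity argument. It rests on the fact that excitatory and inhibitory neurons differ in what they send but not in what they receive: all rows of $B$ have the same law.

We shall need an auxiliary input $h=\nu\zeta$, where $|\nu|\le\delta/2$ and $\zeta$ is an independent vector of i.i.d.\ random signs. We write $X\prec n^a$, or $X=O_\prec(n^a)$, if for every $\omega>0$ we have w.o.p.\ $|X|\le n^{a+\omega}$ for all $m$ and $\nu$. Two facts are used repeatedly. First, if $w$ is independent of a row or column of $B$ and $|w|\prec n^a$, then their scalar product is $\prec n^{a-1/2}$. Uniformity in boundedly many parameters follows from a net of polynomial size. Second, supremum norms on intervals of length bounded below obey the Landau--Kolmogorov inequality
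\begin{equation}\label{LK}
\|F^{(k)}\|_\infty\le C\|F\|_\infty^{1-k/l}\|F^{(l)}\|_\infty^{k/l}+C\|F\|_\infty
\end{equation}
for $k<l$. Taking $l$ large shows that a bound $F\prec n^a$ passes to all derivatives of $F$, provided that they are all $\prec n$.

Section~\ref{sec:input} is unaffected by deleting a bounded number of neurons. The estimates \eqref{cavity}--\eqref{trace} below are proved for all such reduced networks at once.

\paragraph*{Removing two neurons.}
Remove any two neurons, and let the index $a$ run over them. A bar refers to the reduced network. The row $B_{a\cdot}$ and the column $B_{\cdot a}$ are restricted to the remaining neurons, and $s_a=S(x_a)$. The remaining coordinates of $x$ solve the reduced equation with the extra input $\sum_aB_{\cdot a}s_a$, which has Euclidean length $O(1)$. So they differ from $\bar x$ by a vector of length $O(1)$. If the $s_a$ are regarded as free parameters in $[-1,1]$, this vector is independent of the rows $B_{a\cdot}$. Hence
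\begin{equation}\label{cavity}
x_a=m+\nu\zeta_a+\xi_a+O_\prec(n^{-1/2}),\quad \xi_a=B_{a\cdot}S(\bar x).
\end{equation}
Put $\bar s_a=S(m+\nu\zeta_a+\xi_a)$. Given the reduced network, the two functions $\bar s_a$ are independent and \emph{identically distributed}, whatever the types of the two neurons.

Let $\partial$ denote either $\partial_m$ or $\partial_\nu$. We claim that
\begin{equation}\label{deloc}
\max_i|\partial^kx_i|\prec1\qquad(k\ge1).
\end{equation}
Differentiating \eqref{clamped} gives $|\partial x|\le K\sqrt n$. For $l\ge2$, it expresses $\partial^lx$ as a bounded matrix applied to a sum of products
\[
S^{(p)}(x)\,\partial^{l_1}x\cdots\partial^{l_p}x,\qquad p\ge2,\quad \textstyle\sum_jl_j=l .
\]
Assume \eqref{deloc} for orders below $k$. If $l<2k$, each product has at most one factor of order $k$ or more, so $|\partial^lx|\prec n^{1/2}$ by induction on $l$. In particular $\max_i|\partial^kx_i|\prec n^\gamma$ with $\gamma=1/2$. Whenever this holds with some $\gamma\geq0$, we get $|\partial^{2k}x|\prec n^{1/2+\gamma}$, because the only new product contains $(\partial^kx)^2$. The corresponding bounds for the reduced network give $\partial^k\xi_a\prec1$ and $\partial^{2k}\xi_a\prec n^{1/2}$. Now apply \eqref{LK} with $l=2k$ to the error in \eqref{cavity}. We find $\partial^kx_a\prec n^{\gamma/2}$ for every neuron $a$. Thus $\gamma$ can be halved repeatedly, which proves \eqref{deloc}.

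It follows that \eqref{cavity} may be differentiated any number of times. This also shows that all moments of $\partial^k\xi_a$ and $\partial^kx_i$ are bounded for $k\ge1$. Indeed, moment bounds for lower orders bound the moments of $\|\partial^kS(\bar x)\|$, hence those of $\partial^k\xi_a$, and hence those of $\partial^kx_a$.

From now on the removed neurons are $1$ and $n$, which have different types. Let $F$ be any quantity that is invariant under relabelling within types. Since $fv_1=-(1-f)v_n$,
\begin{equation}\label{swap}
\E\{v\cdot S(x)\,F\}=nfv_1\E\{(s_1-s_n)F\}.
\end{equation}
The same identity holds for $m$-derivatives of $S(x)$. For a network from which some neurons were already deleted, there is an error $O(\E|F|)$ in \eqref{swap}, which is harmless in the next step.

\paragraph*{The second-order response is negligible.}
Let $Y=n^{-1}v\cdot S(x(m,\nu\zeta))$, and take $F=Y^{2p-1}$ in \eqref{swap}. We have $Y=\bar Y+O(n^{-1/2})$ and $s_a=\bar s_a+O_\prec(n^{-1/2})$, while $\E\{(\bar s_1-\bar s_n)\bar Y^{2p-1}\}=0$. Therefore
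\[
\E\{Y^{2p}\}\le n^{-1/2+o(1)}\,\E\{(|Y|+n^{-1/2})^{2p-2}\}.
\]
By H\"older's inequality, $Y\prec n^{-1/4}$. By \eqref{deloc} and \eqref{LK}, also $\partial_\nu^2Y\prec n^{-1/4}$.

Now set $\nu=0$. Let $D=\diag S'(x)$ and $R=(\one-BD)^{-1}$. Half the Hessian of $h\mapsto v\cdot S(x(m,h))$ at $h=0$ is
\[
H=\tfrac12R^T\diag\big(S''(x)\,(\one+DRB)^Tv\big)R .
\]
Its Frobenius norm is $O(\sqrt n)$. We have $\partial_\nu^2Y=2n^{-1}\zeta^TH\zeta$, and $H$ is independent of $\zeta$. The Hanson--Wright inequality thus gives
\begin{equation}\label{trace}
n^{-1}\tr H\prec n^{-1/4}.
\end{equation}

\paragraph*{Expansion to order $n^{-1/2}$.}
Put $h=\sum_aB_{\cdot a}s_a$, $y_a=\bar RB_{\cdot a}$, $y=\sum_as_ay_a$ and $z=\frac12S''(\bar x)y^2$. The entries of $y_a$ are $\prec n^{-1/2}$, so $|z|\prec n^{-1/2}$. By Taylor's formula, $\bar x+y+\bar R\bar Bz$ solves the reduced equation with input $h$ up to a residual of length $\prec n^{-1}$. By Proposition~\ref{prop:unique}, on the remaining neurons
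\[
S(x)=S(\bar x)+\bar Dy+(\one+\bar D\bar R\bar B)z+O_\prec(n^{-1}),
\]
with the error measured in Euclidean length.

The scalar product of the third term with $v$ is $h^T\bar Hh$. This is $\prec n^{-1/4}$, by \eqref{trace} and the Hanson--Wright inequality for the columns $B_{\cdot a}$. Its scalar product with a row $B_{a\cdot}$ is $\prec n^{-1}$. We arrive at
\begin{align}
G_n&=\bar G_n+\frac1{\sqrt n}\sum_a\bar s_a(v_a+v\cdot\bar Dy_a)+O_\prec(n^{-3/4}),\label{expG}\\
s_a&=\bar s_a+S'(m+\xi_a)\sum_{a'}(B_{aa'}+B_{a\cdot}\bar Dy_{a'})\bar s_{a'}\notag\\
&\qquad+O_\prec(n^{-1}),\label{exps}
\end{align}
where $\bar G_n=n^{-1/2}v\cdot S(\bar x)$. By \eqref{deloc}, the displayed corrections and all their $m$-derivatives are $\prec n^{-1/2}$. By \eqref{LK}, both expansions may be differentiated. The terms containing $y_a$, $y_{a'}$ or $B_{aa'}$ are linear in columns $1$ and $n$ of $B$, so they have mean zero given the other columns.

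\paragraph*{Proof of Proposition~\ref{prop:clt}.}
Let $\mathcal L$ be a finite linear combination of values and $m$-derivatives at given points. Put $F=\mathcal LG_n$ and $\bar F=\mathcal L\bar G_n$, and let $\psi$ have bounded first and second derivatives. By \eqref{swap},
\[
\E\{F\psi(F)\}=\sqrt n\,fv_1\E\{\mathcal L(s_1-s_n)\psi(F)\}.
\]
Insert \eqref{expG} and \eqref{exps}, and expand $\psi$ around $\bar F$. The term of order $\sqrt n$ vanishes because $\bar s_1$ and $\bar s_n$ are conditionally i.i.d. At order one, only the term containing $v_1\bar s_1+v_n\bar s_n$ survives. Since $fv_1(v_1-v_n)=g^2\kappa^2$, we obtain
\begin{multline}\label{stein}
\E\{F\psi(F)\}=g^2\kappa^2\,\E\{\Var(\mathcal L\bar s_1\mid\bar B)\,\psi'(\bar F)\}\\
+o(1)\big(1+\E|\psi(\bar F)|\big),
\end{multline}
uniformly in the points. The choice $\psi(F)=F$, together with the moment bounds above, shows that $\E\{F^2\}$ is bounded. The bounds for $M_n$ follow directly from the same moment bounds. Sobolev's inequality gives tightness in each $C^k$.

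To identify the limit, fix finitely many points $m_l$, and let $Q_n$ be the matrix with entries
\[
\frac1n\sum_jb_jS(x_j(m_l,0))S(x_j(m_{l'},0)).
\]
Remove any two neurons. Given the reduced network, the two vectors $(\xi_a(m_l))_l$ are independent and asymptotically Gaussian, with covariance $\bar Q_n=Q_n+O(n^{-1/2})$. Expanding the square as an average over pairs of neurons and using \eqref{cavity}, we find that $Q_n-\Psi(Q_n)\to0$ in $L^2$. By compactness and \eqref{contract}, $Q_n\to Q$ in probability. The same argument gives $M_n\to M$.

Thus, when $\mathcal L$ involves no derivatives, $g^2\kappa^2\Var(\mathcal L\bar s_1\mid\bar B)$ tends to $\Var(\mathcal LG)$. Take $\psi(F)=e^{itF}$ in \eqref{stein}. The characteristic function $\phi$ of any limit point of $F$ then solves $\phi'(t)=-t\Var(\mathcal LG)\phi(t)$. So $F$ converges in distribution to $\mathcal LG$.\qed

\paragraph*{Proof of Theorem~\ref{thm:law}.}
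In \eqref{split} we always have $|m|\le C\sqrt n$. By Proposition~\ref{prop:unique}, the equilibria are therefore w.o.p.\ in bijection with the zeros in $[-n,n]$ of the odd function
\[
F_n(m)=G_n(m)+g\lambda_nM_n(m)-m .
\]
By Proposition~\ref{prop:clt}, the supremum of $G_n^2$ over a unit interval has bounded mean. Hence
\begin{equation}\label{tail}
\Prob\{|G_n(m)|\ge m/2\text{ for some }m\ge m_1\}\le C/m_1,
\end{equation}
and the same bound holds for $G$.

(a) Let $F=G+g\lambda M-m$. For $m\neq0$ we have $\Var G(m)\ge\kappa^2r^2a_1^2>0$, where $a_1=g\E\{S'(m+rZ)\}$. Letting $m\to0$ and using the lower bound on $r$ shows that also $\Var G'(0)>0$. By Bulinskaya's lemma~\cite{AW}, all zeros of $F$ are almost surely simple, and $F(\pm m_1)\ne0$. At such functions the number of zeros in $[-m_1,m_1]$ is finite and continuous in $C^1$. Convergence in distribution now follows from Proposition~\ref{prop:clt} and \eqref{tail}. The limit is odd because $F$ is odd.

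In \eqref{G}, the path with $l\ge1$ edges has the coefficient $\kappa ra_0a_1^l$. For $m>0$ we have $a_0>0$, while $a_1$ is continuous and tends to $g$ at zero and to $0$ at infinity. Choose any number of positive points with distinct values of $a_1$. By the Vandermonde determinant, the values of $G$ at these points are non-degenerate. So $F$ alternates in sign along them with positive probability, and $N_\infty$ is unbounded.

(b) With probability tending to one, $M_n(m)\ge c\min(m,1)$ on $[0,n]$. For large $m$ this follows from $\|x-mu\|\le C_0$. On bounded intervals it follows from convergence in $C^1$, since $M'(0)=1$ and $M>0$ on $(0,\infty)$. Also, the supremum of $|G_n(m)|/m$ over $(0,m_1]$ is tight. If $\lambda_n\to-\infty$, these facts and \eqref{tail} give $F_n<0$ on $(0,n]$ with probability tending to one. If $\lambda_n\to+\infty$, they give $F_n(1)>0>F_n(n)$.\qed

\section{Outliers and the approach to the transition}
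\label{sec:kac}

We now prove Theorem~\ref{thm:kac}. All constants in this section are uniform for $g$ near $1$. We have $N_\infty=1+2N_+$, where $N_+$ counts the positive zeros of $F=G+g\lambda M-m$. Write $F=\kappa rV$, so that
\begin{equation}\label{V}
V=Y-\frac{m/r-\lambda a_0}\kappa,\qquad Y=\sum_{\T\neq\bullet}\gamma_\T a_\T .
\end{equation}
The correlation $\rho$ equals $1$ on the diagonal, and its first derivatives vanish there. We may differentiate \eqref{rho} once in each argument, since the Hermite coefficients and their derivatives decay faster than any power. This gives $\partial_1\partial_2\rho=|a'|^2+\chi\,\partial_1\partial_2\rho$ on the diagonal, where $a=(a_k)_{k\geq0}$. Thus, in any smooth parametrisation,
\begin{equation}\label{moments}
\begin{gathered}
\E\{Y^2\}=1-a_0^2,\qquad\E\{YY'\}=-a_0a_0',\\
\E\{Y'^2\}=\frac{|a'|^2}{1-\chi}-a_0'^2 .
\end{gathered}
\end{equation}

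\paragraph*{Small inputs.}
We use $\theta=m/r$ as the parameter and put $q=r^2$. Write $S(x)=x+x^3\tilde S(x^2)$, where $\tilde S$ is smooth on $[0,\infty)$ with bounded derivatives. Then
\begin{equation}\label{small}
S(m+rZ)/r=(\theta+Z)+q(\theta+Z)^3\tilde S(q(\theta+Z)^2).
\end{equation}
The fixed point equation for \eqref{r} becomes
\[
q\,W(q,\theta)=\theta^2-\theta_*^2,\qquad\theta_*^2=g^{-2}-1\sim2\epsilon,
\]
where $W$ is smooth, does not depend on $g$, and has $W(0,0)=-S'''(0)>0$. Fix a small $\theta_0$. By the implicit function theorem, there is a solution $q(\theta)$ on $[\theta_*,\theta_0]$ with $q\asymp\theta^2-\theta_*^2$ and $q'\asymp\theta$. So $m=\theta\sqrt q$ increases from $0$ to a value $m_0\asymp1$. By uniqueness of the fixed point, $r(m)=\sqrt q$ on this range.

Since $1-g=O(\theta^2)$, formula \eqref{small} gives
\[
a=(\theta,1,0,\ldots)+O(\theta^2),\quad a'=(1,0,\ldots)+O(\theta)
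\]
in the norm $(\sum_k(1+k)a_k^2)^{1/2}$. Using $\sum_ka_k^2=1$, we deduce that
\begin{equation}\label{nearpath}
1-a_1^2=a_0^2+O(\theta^4),\qquad1-\chi=a_0^2+O(\theta^4).
\end{equation}
By \eqref{moments}, $Y$ has variance $1-O(\theta^2)$, $Y'$ has standard deviation $\theta^{-1}+O(1)$, and their covariance is $O(\theta)$. The deterministic term in \eqref{V} is $O(\theta)$ and has a bounded derivative. By Rice's formula, the zeros of $V$ have density $1/(\pi\theta)+O(1)$. Their mean number in $0<m\le m_0$ is therefore $T/2\pi+O(1)$, where
\begin{equation}
T=2\log(\theta_0/\theta_*)=\log(1/\epsilon)+O(1).
\end{equation}

\paragraph*{Large inputs.}
For $m\ge m_0$ we have $c\le r\le1$. Since $S'$ tends to zero at infinity, $\E\{S'(m+rZ)^2\}$ and $\E\{Z^2S'(m+rZ)^2\}$ are at most $1-c$. Hence $\chi\le1-c$, and differentiating \eqref{r} gives $|r'|\le C$. It follows that $|a'|$, $|M'|$ and $\E\{G'^2\}$ are bounded. The variance $\varsigma^2$ of $G(m)$ is at most $\kappa^2$, and it is bounded below on bounded intervals. With $\ell=m-g\lambda M$, Rice's density is at most
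\[
C\varsigma^{-1}(1+|\ell|/\varsigma)\,e^{-\ell^2/2\varsigma^2}\le Ce^{-cm^2}.
\]
So this range contributes $O(1)$ to $\E\{N_+\}$, which proves \eqref{mean}.

\paragraph*{Comparison with Kac's series.}
Let $\gamma_k$ be the coefficient $\gamma_\T$ of the path with $k\geq0$ edges, and put
\[
\mathcal K(z)=\sqrt{1-z^2}\sum_{k\ge0}\gamma_kz^k,\quad X(t)=\mathcal K\Big(\tanh\frac{t+t_0}2\Big),
\]
with $t_0=2\log(2/\theta_0)$. Then $X$ is stationary with covariance $\sech(t/2)$, as in~\cite{DPSZ}. Let $N_X$ be its number of zeros in $[0,T]$. We use two known facts.

(i) We have $\E\{N_X\}=T/2\pi$, and $N_X$ is asymptotically normal~\cite{Cuzick} with variance $(\pi^{-1}-2\pi^{-2}+o(1))T$. The constant goes back to Maslova~\cite{Maslova}. It follows by integrating the truncated pair correlation $\pi^{-2}(\phi\phi''-\phi'^2)$, with $\phi(t)=\arcsin\sech(t/2)$, given by~\cite{MSh}.

(ii) The probability that $\mathcal K$ has no zero in $[-1+2\omega,1-2\omega]$ is asymptotic to a positive constant times $\omega^{3/8}$, as proved in~\cite{FTZ}; see also~\cite{PS}. Hence
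\begin{equation}\label{kacpersist}
\Prob\{X<0\text{ on }[0,T]\}=e^{-3T/16+O(1)}.
\end{equation}

Parametrise the small inputs by $\theta=\theta_0e^{-t/2}$ with $0\le t<T$. The paths contribute $a_0(1-a_1^2)^{-1/2}\mathcal K(a_1)$ to $\sum_\T\gamma_\T a_\T$. By \eqref{nearpath} this contribution has variance $1-O(\theta^2)$, so all other trees together have variance $O(\theta^2)$. Moreover $a_1=\tanh\frac12(t+t_0+O(\theta))$, and $X$ is Lipschitz in $L^2$. The difference $\Delta=V-X$ therefore satisfies
\begin{equation}\label{Delta}
\E\{\Delta(t)^2\}\le Ce^{-t},\qquad\E\{(d\Delta/dt)^2\}\le C .
\end{equation}

\paragraph*{Fluctuations.}
Let $\Sigma_V$ and $\Sigma_X$ count the sign changes of $V$ and $X$ along a grid of mesh $\eta<1$ in $[0,T)$. Then $\Sigma_V\le N_+$ and $\Sigma_X\le N_X$. The process $X$ changes sign between neighbouring grid points with probability $\pi^{-1}\arccos\sech(\eta/2)$, so
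\[
\E\{\Sigma_X\}=T/2\pi+O(1+T\eta^2).
\]
By \eqref{Delta}, the signs of $V(t)$ and $X(t)$ differ with probability at most
\[
\Prob\{|X(t)|\le e^{-t/4}\}+\Prob\{|\Delta(t)|\ge e^{-t/4}\}\le Ce^{-t/4}.
\]
Thus $\E|\Sigma_V-\Sigma_X|\le C/\eta$. Both $N_+$ and $N_X$ have mean $T/2\pi+O(1)$, so
\[
\E|N_+-N_X|\le C(T\eta^2+1/\eta).
\]
For $\eta=T^{-1/3}$ this is $o(\sqrt T)$, and \eqref{normal} follows from (i).

\paragraph*{The probability of a unique equilibrium.}
Put $t_1=4\log T$ and
\[
w(t)=\E\Big\{X(t)\int_0^\infty e^{-s/8}X(s)\,ds\Big\}\ge ce^{-t/8}\quad(t\geq0).
\]
By \eqref{Delta}, the supremum of $\Delta^2$ over a unit interval starting at $t$ has mean at most $Ce^{-t/2}$. Gaussian concentration then shows that $|\Delta|\geq w$ somewhere on this interval with probability at most $C\exp(-ce^{3t/4})$. Hence $|\Delta|<w$ throughout $[t_1,T)$, except with probability $O(e^{-cT^3})$.

The fixed function $w$ lies in the Cameron--Martin space of $X$. By H\"older's inequality, $\Prob\{X\pm w\in\mathcal A\}\le C_p\Prob\{X\in\mathcal A\}^{1/p}$ for every measurable set $\mathcal A$ of paths and every $p>1$. Apply this in both directions and use \eqref{kacpersist}. For either sign, the event that $X\pm w<0$ on $[t_1,T)$ has probability $e^{-3T/16+o(T)}$. Consequently
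\begin{equation}\label{inner}
\Prob\{V<0\text{ on }[t_1,T)\}=e^{-3T/16+o(T)}.
\end{equation}
Since $F$ is negative for large $m$, we have $N_\infty=1$ exactly when $F<0$ on $(0,\infty)$. So \eqref{inner} gives the upper bound in \eqref{persist}.

For the lower bound, we first check that $G$ has non-negative covariances on $(0,\infty)$. Increasing functions of non-negatively correlated Gaussians are non-negatively correlated, and for positive inputs the factors in \eqref{Q} have positive means. So $\Psi$ preserves non-negativity of entries. Iterating from zero and using \eqref{contract} gives $Q\ge0$, and then \eqref{Q} gives $Q(m_1,m_2)\ge g^2M(m_1)M(m_2)$.

The zeros of $F$ are almost surely simple, so we need not distinguish $F<0$ from $F\le0$. By Slepian's inequality, $\Prob\{N_\infty=1\}$ is at least the product of the probabilities that $F<0$ on the pieces of any finite partition of $(0,\infty)$ into intervals. The piece $t\ge t_1$ contributes \eqref{inner}. The piece $m\ge m_1$ contributes at least $1/2$ for a large constant $m_1$, by the argument for \eqref{tail} and our uniform bounds for large inputs.

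There remain the ranges $0\le t\le t_1$ and $m_0\le m\le m_1$. On both we have $\Prob\{V<-1\}\ge c$ at each point, and $\E|V'|\le C$ in the respective parameter. By Markov's inequality, $V<0$ with probability at least $c/2$ on any interval of a small fixed length. Only $O(\log T)$ such intervals are needed, so together they contribute a factor of at least $T^{-C}$. This proves \eqref{persist}.\qed

\section{Discussion and Outlook}
\label{sec:discuss}

Under assumptions (S) and (J), the picture proposed in~\cite{IP} for the `simple' phase is correct, and the number of equilibria in a balanced network is in fact tight as $n\to\infty$. If the mean weights are switched off, Proposition~\ref{prop:unique} leaves only the origin. With Dale's law, the number is random and has unbounded support at every $0<\tau/\tau_c<1$. Its limit law depends on the weights only through $g$, $\kappa$ and $\lambda$. In particular, the non-uniform spectral density of~\cite{RA} plays no role on this side of the transition.

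When $S'''(0)<0$, the transition has a precursor that the i.i.d.\ network lacks. The equilibria accumulate at small common inputs, evenly in $\log|m|$ between the scales $\epsilon$ and $1$, and a unique equilibrium becomes unlikely. The constant $1/\pi$ and the exponent $3/16$ do not depend on the sigmoid, the weight distributions or the fraction of excitatory neurons. There is a simple intuition for this. Near $\tau_c$, the main effect of the nonlinearity is to lower the gain, so each real outlier of $\tau J$ beyond $1$ should produce a pair of equilibria. The paths in \eqref{G} form a series of the kind that governs the outliers~\cite{Tao}, and the branching trees carry the nonlinear corrections.

Imbalance is felt as soon as $\beta$ is of order $n^{-1/2}$, where it enters \eqref{V} as the coefficient of the one-vertex tree. Beyond this scale, excess excitation forces multiple equilibria. Excess inhibition also matters in the absence of the zero-sum constraint, since it removes all equilibria but the origin.

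Several questions remain. Theorem~\ref{thm:law} gives convergence in distribution, and does not exclude that very rare realisations dominate $\E\{N_\text{eq}\}$ at finite $n$. In Theorem~\ref{thm:kac}, the limit $n\to\infty$ is taken before $\epsilon\to0$. Cutting off the logarithm at the width $n^{-1/2}$ of the spectral edge suggests about $(2\pi)^{-1}\log n$ equilibria at $\tau_c$ itself, but we have not proved this. Finally, we have counted equilibria regardless of their stability. Deciding which of them attract would require the joint limit of $G_n$ and the outliers of the Jacobian along the curve $x(m,0)$. That would be the next step towards a statistical description of the states in which an individual network can settle.

\end{document}
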